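# Quadratic Termination versus Global Convergence for Three-term Conjugate Gradient Methods with Beale Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic three-term conjugate gradient methods in $n\ge3$ variables that restart after at most $n-1$ iterations and use only the data of the current restart cycle. Under strong Wolfe line searches with decrease constant $\delta\le1/2$, no such method has both global convergence and Beale's property of quadratic termination from any restart direction. One smooth function with bounded level sets defeats them all. For methods whose coefficients and restart tests ignore function values, we prove two further results. If $n\ge4$, failure occurs even when every line search finds the first local minimizer. If $\delta\le2/17$ and $\kappa_p$ is a nondecreasing sequence whose first term is large enough, then global convergence is compatible with termination of the $p$-th cycle on all convex quadratics of condition number below $\kappa_p$ if and only if $\sum\kappa_p^{-1/2}=\infty$.

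**Key words:** three-term conjugate gradient method, restart, quadratic termination, global convergence, counterexample.

**AMS classification:** 65K05, 90C30.

## 1. Introduction

Let $f$ be minimized over $R^n$ by the iteration $x_{k+1}=x_k+\alpha_kd_k$, and write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$. A three-term conjugate gradient method takes $d_1=-g_1$ and

$$d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_t,\qquad t=t(p)<k\le t(p+1), \tag{1.1}$$

where $1=t(1)<t(2)<\cdots$ are the restart indices. Beale [1] chose

$$\beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \gamma_{t+1}=0,\qquad \gamma_k=\frac{g_k^Ty_t}{d_t^Ty_t}\quad(k\ge t+2). \tag{1.2}$$

With exact line searches on a strictly convex quadratic, these directions are mutually conjugate for any descent direction $d_t$. Hence the minimizer is found by $x_{t+n}$. Powell [8] restarts, by setting $t=k-1$, when $k-t\ge n$ or when one of the following tests fails:

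$$|g_k^Tg_{k-1}|<0.2\|g_k\|^2,\qquad 0.8\|g_k\|^2\le-g_k^Td_k\le1.2\|g_k\|^2. \tag{1.3}$$

Dai and Yuan [2] showed that this Beale-Powell algorithm can fail, and that a modification of it converges. Sufficient conditions for general coefficients were given by Deng and Li [4] and weakened by Dai and Yuan [3]. The theorems of [3] assume a growth condition such as $\sum\|d_k\|^{-2}=\infty$, or a bound on products of the $\beta_k$. They also need either $\|\gamma_kd_t\|\le\sigma_1\|g_k\|$ or the restart tests

$$d_{k-1}^Td_t\ge-c_2\|d_{k-1}\|\|d_t\|,\qquad |g_k^Td_t|\le\sigma_3|g_t^Td_t|. \tag{1.4}$$

Could better coefficients or tests make such hypotheses unnecessary, while keeping the termination property for which the third term was introduced? For two-term methods started along $-g_1$, the Fletcher-Reeves formula both terminates and converges [9, 13].

We show that the answer is no for $n\ge3$, if the method restarts at least as often as Powell's and discards older information when it does so. In our first example, the points, values and gradients of every cycle are exactly those of a run on a strictly convex quadratic, and none of the tests (1.3), (1.4) fails. For methods that ignore function values, we give a second example with first local minimizers when $n\ge4$. We also determine how much termination such methods can keep under strong Wolfe searches with a small decrease constant.

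The closest earlier examples are those of [2], of Powell [9] for the Polak-Ribière method, and of Diao [5]. The last defeats a class of methods including Hestenes-Stiefel and BFGS, on a function with unbounded level sets. These results concern specified formulae or conjugacy conditions, whereas we allow arbitrary coefficients and tests. Our first example has no two-term analogue, because an exact Polak-Ribière run with orthogonal successive gradients is a Fletcher-Reeves run. We borrow from [9] the idea of iterates that collapse onto a line segment, and from Mascarenhas [7] the use of Whitney's extension theorem.

## 2. Preliminaries

As in [3], an objective function is admissible if $\{x:f(x)\le f_1\}$ is bounded and $\nabla f$ is Lipschitz continuous, with constant $L$, in a neighborhood of this set. The strong Wolfe conditions, with $0<\delta<\sigma<1$, are

$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{2.1}$$

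For descent directions they imply $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$ [13]. A method is *globally convergent* if it reaches a stationary point or gives $\liminf\|g_k\|=0$, for every admissible problem and all steps satisfying (2.1). Throughout, $m=n-1$.

**Definition 2.1** *A restarted method is a deterministic procedure of the form (1.1) that produces descent directions and has the following properties.*

*(i) $t(p+1)-t(p)\le m$.*

*(ii) At $x_k$, with $t=t(p)$, the decision whether to restart, and the coefficients if it does not, depend only on $p$ and on the record $x_j,f_j,g_j$ $(t\le j\le k)$, $d_j$ $(t\le j<k)$. After a restart, the coefficients are computed from the record of the new cycle.*

*The method is gradient-based if the values $f_j$ are not used. For $1<\kappa\le\infty$, its $p$-th cycle is $\kappa$-terminating if, with exact line searches, it finds the minimizer before the next restart on every strictly convex quadratic of condition number below $\kappa$, for every $x_t$ and every descent direction $d_t$.*

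Termination leaves no freedom on quadratics.

**Lemma 2.2** *On a strictly convex quadratic of condition number below $\kappa$, a $\kappa$-terminating cycle with exact line searches generates Beale's directions.*

**Proof** Take $t=0$, fix $x_0,f_0,g_0$, and let $A$ be the Hessian. Put $E_j={\rm span}\{d_0,\dots,d_{j-1}\}$. Let $\hat x_j$ be the minimizer on $x_0+E_j$ and $\hat g_j$ the gradient there. Only one vector of $-g_j+E_j$ is conjugate to $E_j$, so it suffices to prove conjugacy.

Suppose that $d_k$ is the first direction that is not conjugate to its predecessors. Then $x_k=\hat x_k$ and $\hat g_k\ne0$. A symmetric perturbation of $A$ that annihilates $E_j$ does not change the record up to $x_j$, nor $d_j,\hat x_j,\hat g_j$. Using arbitrarily small perturbations, we arrange successively for $j=k+1,\dots,n$, as long as the cycle continues, that

(a) $\dim E_j<j$ or $x_j\ne\hat x_j$;

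(b) $\dim E_j=n$ or $\hat g_j\ne0$.

These imply $g_j\ne0$, which contradicts termination.

Consider the passage from $j$ to $j+1$, where $k\le j<n$. If $d_j\in E_j$, both properties are immediate. Otherwise write $d_j=u+v$, with $v\in E_j$ and $u$ conjugate to $E_j$. Then $\hat x_{j+1}=\hat x_j+\lambda u$ for some $\lambda$. Choose $\nu\perp E_j$ with $\nu^Tu\ne0$.

Property (a) is inherited if $\dim E_j<j$. If not, then $x_j\ne\hat x_j$ or $v\ne0$, the latter being the case when $j=k$. The equality $x_{j+1}=\hat x_{j+1}$ requires $x_j-\hat x_j+\alpha_jv=0$, which holds for at most one $\alpha_j$. Adding a multiple of $\nu\nu^T$ to $A$ changes $\alpha_j$ and so gives (a).

If (b) now fails, then $\lambda\ne0$ and there is a nonzero $\xi\perp E_{j+1}$. Adding a multiple of $\nu\xi^T+\xi\nu^T$ leaves the quadratic unchanged on $x_0+E_{j+1}$ and makes $\hat g_{j+1}$ a nonzero multiple of $\xi$. □

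It is convenient to normalize:

$$h_k=g_k/\|g_k\|^2,\qquad D_k=d_k/\|g_k\|^2,\qquad x_{k+1}=x_k+a_kD_k,\quad a_k>0.$$

Call a cycle $t\le k\le T=t+m$ *regular* if $g_t^TD_t=-1$, the vectors $D_t,g_{t+1},\dots,g_T$ are nonzero and mutually orthogonal, and

$$D_k=\Big(1-g_t^T\sum_{j=t+1}^kh_j\Big)D_t-\sum_{j=t+1}^kh_j. \tag{2.2}$$

A sequence is *regular* if $d_1=-g_1$ and all the cycles with $t(p)=1+(p-1)m$ are regular.

**Lemma 2.3** *The points, gradients and directions of a regular cycle are those of Beale's method with exact line searches on a strictly convex quadratic $q$. This quadratic satisfies $q(x_k)-q(x_{k+1})=a_k/2$ for $t\le k<T$. Its condition number is at most*

$$\Big(\sum_{j=t}^T\|y_j\|^2/a_j\Big)\Big(\sum_{j=t}^Ta_j\|D_j\|^2\Big), \tag{2.3}$$

*where, within this lemma, $y_T$ means $-g_T$ and $a_T>0$ may be chosen freely.*

**Proof** For $t\le j,k\le T$, relation (2.2) gives

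$$g_j^TD_k=-1\ \ (j\le k),\qquad g_j^TD_k=0\ \ (j>k). \tag{2.4}$$

Substitution in (1.2) shows that (2.2) is Beale's recurrence. By (2.4), the $y_j$ and the $D_j$ are dual bases of $R^n$. Hence $A=\sum y_jy_j^T/a_j$ is positive definite, $A(a_jD_j)=y_j$, and $A^{-1}=\sum a_jD_jD_j^T$. Take $q$ with Hessian $A$ and gradient $g_t$ at $x_t$. The bound (2.3) is ${\rm tr}A\cdot{\rm tr}A^{-1}$. □

We call $q$ a *fitted quadratic*. Lemmas 2.2 and 2.3 give the following principle.

**Corollary 2.4** *Let a regular sequence satisfy $g_k=\nabla f(x_k)$, and let its $p$-th cycle have a fitted quadratic of condition number below $\kappa_p$ for every $p$. Given these steps, every gradient-based restarted method whose $p$-th cycle is $\kappa_p$-terminating for every $p$ generates the sequence. The method may also use function values if $f_k-f_{k+1}=a_k/2$ for all $k$.*

Indeed, up to $x_T$ the record is one that arises on $q$. So the method takes Beale's directions and does not restart. At $x_{T+1}$ it must restart.

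To build regular sequences, write $x=(z,w)\in R\times R^m$ and $e=(1,0)$. Identify $R^m$, with standard basis $e_1,\dots,e_m$, with $e^\perp$. A *pattern* is a list of nonzero vectors $G_0,\dots,G_m\in R^m$ in which $G_1,\dots,G_m$ are mutually orthogonal and all $\mu_j\neq0$, where

$$S_j=\sum_{i=1}^jG_i/\|G_i\|^2,\qquad \mu_j=1-G_0^TS_j\qquad(0\le j\le m).$$

For an orthogonal matrix $R$ and a small real $\eta\ne0$, the *state* $(G,R,\eta)$ is the pair

$$D=Re/\eta,\qquad g=R(\vartheta G-\eta e),\qquad \vartheta=(1-\eta^2/\|G\|^2)^{1/2}.$$

**Lemma 2.5** *Let $(g_t,D_t)$ be the state $(G_0,R,\eta)$. Then $g_{t+j}=RG_j$, $1\le j\le m$, defines a regular cycle with*

$$D_{t+j}=R\big(\mu_j(\eta)e/\eta-S_j\big),\qquad \mu_j(\eta)=1-\vartheta G_0^TS_j=\mu_j+O(\eta^2). \tag{2.5}$$

*It ends in a state $(G_m,R\Theta,\eta')$, where $\Theta=I+O(\eta)$ and $\eta'=\eta/\mu_m+O(\eta^3)$ are analytic in $\eta$ near $0$. Moreover, every state is the end of a regular cycle that starts with $d_1=-g_1$ and has mutually orthogonal gradients.*

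**Proof** Formula (2.5) is (2.2). Put $v=e-\eta S_m/\mu_m(\eta)$ and $\eta'=\eta/(\mu_m(\eta)\|v\|)$. Let $\Theta$ map the normalized basis $e,G_m,G_1,\dots,G_{m-1}$ to the Gram-Schmidt orthonormalization of $v,G_m,G_1,\dots,G_{m-1}$. Then $D_T=R\Theta e/\eta'$. Also $g_T$ is a combination of $R\Theta e$ and $R\Theta G_m$, with a positive coefficient on the latter. The relations $g_T^TD_T=-1$ and $\|g_T\|=\|G_m\|$ determine both coefficients.

For the last assertion, $-D-g/\|g\|^2$ is a nonzero vector in $g^\perp$. Write it as a sum of $m$ nonzero, mutually orthogonal vectors $h_1,\dots,h_m\in g^\perp$, and take $g_n=g$. □

Three conventions apply to the examples.

1. We number the cycles $p=0,1,\dots$, with $t=pm$ and states $(G_0,R_p,\eta_p)$, where $\eta_0>0$ is small. The *initial cycle* of Lemma 2.5 is placed at the indices $-m,\dots,0$, and the sequence is renumbered at the end.
2. We shall have $\sum|\eta_p|<\infty$, so $R_p$ converges. After an orthogonal change of variables, $R_p=I+O(\sum_{i\ge p}|\eta_i|)$.
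3. All steps will lie in a ball. Outside it we use a smooth cutoff to change $f$ into $\|x\|^2$, which makes the level sets bounded.

The gradients will be bounded away from zero, since their norms are those of pattern vectors. The curvature condition in (2.1) holds because $g_{k+1}^Td_k=0$.

## 3. Limits of convergence for the method (1.1)

**Theorem 3.1** *Let $n\ge3$. There are $f\in C^\infty(R^n)$ with bounded level sets and a regular sequence with $g_k=\nabla f(x_k)$ and $\inf\|g_k\|>0$, such that every $\alpha_k$ is a strict local minimizer along its line and*

$$f_k-f_{k+1}=-\tfrac12\alpha_kg_k^Td_k,\qquad g_k^Td_k=-\|g_k\|^2,\qquad g_{k+1}^Tg_k=0.$$

*In addition, $g_k^Td_t=0$ and $d_{k-1}^Td_t>0$ whenever $t=t(p)<k\le t(p+1)$.*

**Proof** Let $b_p=1$ for even $p$ and $b_p=4$ for odd $p$. In cycle $p$ use the pattern

$$b_pe_m,\ e_1,\ \dots,\ e_{m-1},\ b_{p+1}e_m.$$

Then $\mu_j=1$ for $j<m$, while $\mu_m$ is alternately $3/4$ and $-3$. Thus $\eta_p$ decays geometrically, with signs $+,+,-,-,\dots$. The assertions on inner products follow from (2.4), (2.5) and $G_1\perp G_0$. They also hold in the initial cycle.

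Write $D_k=Z_k(1,V_k)$. For $pm\le k<(p+1)m$, the number $Z_k$ has the sign of $\eta_p$. Both $1/Z_k$ and $V_k$ are $O(\rho^k)$ for some $\rho\in(0,1)$. Define a $4m$-periodic sequence by $\zeta_k=k$ for $0\le k\le2m$ and $\zeta_k=4m+\frac12-k$ for $2m<k<4m$. Set

$$z_k=\zeta_k+\frac1{8(k+1)},\qquad a_k=\frac{z_{k+1}-z_k}{Z_k},\qquad w_k=-\sum_{i\ge k}(z_{i+1}-z_i)V_i,\qquad f_k=\frac12\sum_{i\ge k}a_i.$$

Then $a_k>0$, the points $x_k=(z_k,w_k)$ satisfy $x_{k+1}=x_k+a_kD_k$, and $w_k$ and $f_k$ are $O(\rho^k)$.

Choose a smooth $\Gamma:R\to R^m$ that equals the pattern vector of index $k$ on $|z-\zeta_k|\le1/5$. Put

$$f^0(x)=\Gamma(z)^Tw,\qquad q_k(x)=f_k+g_k^T(x-x_k)+\rho^k\|x-x_k\|^2.$$

For small $c>0$, the balls with centers $x_k$ and radii $r_k=c(k+1)^{-2}$ are disjoint. On the $k$-th ball, $q_k-f^0$ is a polynomial with coefficients $O(\rho^k)$. Let $\chi$ be smooth, supported in the unit ball and equal to $1$ near $0$, and define

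$$f=f^0+\sum_{k\ge0}\chi\big((x-x_k)/r_k\big)(q_k-f^0).$$

Each derivative of the $k$-th term tends to zero geometrically. Hence $f\in C^\infty$, and $f=q_k$ near $x_k$.

The closure of $\{x_k\}$ is countable. We can therefore choose $a_{-1},\dots,a_{-m}$ in turn so that each new point avoids this closure and the points already added. A further bump at each new point completes the construction. □

The line searches above may pass over earlier local minimizers. The next example excludes this, but no longer fits the function values.

**Theorem 3.2** *Let $n\ge4$ and $0<\delta<1/4$. There are $f\in C^\infty(R^n)$ with bounded level sets and a regular sequence with $g_k=\nabla f(x_k)$ and $\inf\|g_k\|>0$, such that every $\alpha_k$ satisfies (2.1) and is the first local minimizer of $f(x_k+\alpha d_k)$, $\alpha>0$.*

**Proof** *Step 1: a model polygon.* For a large number $M$, take

$$G_0=\frac{\sqrt7e_1+3e_2}4,\qquad G_1=\frac{\sqrt7(e_3-e_1)}{8M-8},\qquad G_{m-1}=\frac{\sqrt7(e_3+e_1)}{8M+18},\qquad G_m=e_2,$$

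and $G_j=e_{j+2}$ for $1<j<m-1$. Then $\mu_j=M$ for $1\le j\le m-2$, $\mu_{m-1}=-9/4$ and $\mu_m=-3$. Let $Q$ be the reflection in $(G_0-G_m)^\perp$, which interchanges $G_0$ and $G_m$. Fix, independently of $M$,

$$\zeta_0=0,\qquad 4=\zeta_1<\dots<\zeta_{m-1}=5,\qquad \zeta_m=-22.$$

Put $\bar a_j=(\zeta_{j+1}-\zeta_j)/\mu_j$. Thus $\bar a_0=4$, $\bar a_{m-1}=12$, and the other $\bar a_j$ are positive and $O(1/M)$. With $W=\sum_{j<m}\bar a_jS_j$, define $U_0$ and $\bar w_0$ by

$$(3I+Q)U_0=-S_m,\qquad (3I-Q)\bar w_0=3(W+22U_0). \tag{3.1}$$

Set $U_j=\mu_jU_0-S_j$ and $\bar w_{j+1}=\bar w_j+\bar a_jU_j$. Equations (3.1) say that $U_m=QU_0$ and $\bar w_m=Q\bar w_0/3$. We may therefore continue by

$$(\zeta,G,U,\bar w,\mu,\bar a)_{k+m}=(-22-\zeta_k,\ QG_k,\ QU_k,\ Q\bar w_k/3,\ -3\mu_k,\ \bar a_k/3).$$

The polygon with vertices $(\zeta_k,\bar w_k)$ is traversed with velocity $(\mu_k,U_k)$ for a time $\bar a_k$ on its $k$-th edge. After $2m$ edges it repeats, with $w$ divided by $9$.

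The numbers below are correct up to $O(1/M)$. The inner products of $(S_m,W)$ with $G_0$, $G_m$ and $G_i$ $(0<i<m)$ are $(4,38)$, $(1,0)$ and $(1,12)$, respectively. Also $QG_i=G_i+O(1/M)(G_0-G_m)$. By (3.1), the corresponding inner products of $(\bar w_0,U_0)$ are

$$(39/4,\,-11/8),\qquad(6,\,1/8),\qquad(39/4,\,-1/4).$$

Let $s_i$ be the time of vertex $i$, with $s_0=0$. The point $(z,w)$ reached at time $s\le s_m$ then satisfies

$$G_0^Tw=\frac{39}4-\frac{3z}8-s,\qquad G_m^Tw=6+\frac z8,\qquad G_i^Tw=\frac{39-z}4-(s-s_i)_+. \tag{3.2}$$

Whenever the polygon meets a plane $z=\zeta_k$, record the value $G_k^Tw$. On the first $m$ edges, the values in order of occurrence are

$$\frac{39}4;\quad \frac{39-\zeta_i}4\ (i=1,\dots,m-1);\quad \frac{39-\zeta_i}4-\frac{4(5-\zeta_i)}9\ (i=m-2,\dots,1);\quad\frac{127}{36};\quad\frac{13}4.$$

This list is positive and strictly decreasing, and by symmetry so is its continuation. For large $M$, the decrease on each edge exceeds $\delta\bar a_k$. Indeed, the ratio of decrease to time tends to $1/4$ on the first edge, to $7/16$ on the last, and to infinity on the others.

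Each $z\in(-27,5)$ is passed twice in a period, and the two vectors $w$ are linearly independent. For $0\le z<5$, they have exactly the same positive value of $G_m^Tw$ and different values of $G_{m-1}^Tw$. For $-22\le z\le0$, the point on edge $m-1$ has

$$0<G_0^Tw=\frac{127}{36}+\frac{5z}{72}<6+\frac z8=G_m^Tw.$$

By symmetry, the point on edge $2m-1$ has $0<G_m^Tw<G_0^Tw$. The remaining values of $z$ are mirror images of the first case.

*Step 2: a function for the model.* We construct a smooth $\Gamma$ with $\Gamma(\zeta_k)=G_k$ such that $f^0=\Gamma(z)^Tw$ has a negative time derivative on every edge, except at the final point of the edge. There the first derivative is to be zero and the second positive.

Near $\zeta_k$, take $\Gamma$ to be a quadratic polynomial. Since $\bar w_k\ne0$, we can impose

$$\mu_{k-1}\Gamma'(\zeta_k)^T\bar w_k+G_k^TU_{k-1}=0 \tag{3.3}$$

and make the incoming second derivative positive by the choice of $\Gamma''(\zeta_k)$. The outgoing derivative is then

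$$G_k^TU_k-(\mu_k/\mu_{k-1})G_k^TU_{k-1}=-1.$$

If $\zeta_k\notin\{-27,5\}$, linear independence lets us also choose $\Gamma'(\zeta_k)$ so that the derivative on the other pass is negative.

Between consecutive values of $\zeta$, prescribe $f^0$ on both passes as smooth functions with negative time derivatives that agree with these local choices near the ends. This is possible because the recorded values decrease. We obtain two independent linear equations for $\Gamma(z)$. Their minimum-norm solution is smooth, and a partition of unity joins it to the local polynomials while preserving the equations. Extend $\Gamma$ smoothly to $R$.

*Step 3: the regular sequence.* Apply Lemma 2.5 with the patterns $G_{pm},\dots,G_{pm+m}$. Write $D_k=Z_k(1,V_k)$ and put

$$z_k=\zeta_k,\qquad a_k=(\zeta_{k+1}-\zeta_k)/Z_k,\qquad w_k=-\sum_{i\ge k}(\zeta_{i+1}-\zeta_i)V_i.$$

Let $p$ be even, $\eta=\eta_p$, and $k=pm+j$ with $0\le j\le2m$. The map $\eta_p\mapsto\eta_{p+2}=\eta/9+O(\eta^3)$ contracts a small complex disc. On that disc, the product of the matrices $\Theta$ that defines $R_p^{-1}$ and the series for $w_k$ converge uniformly. Therefore

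$$g_k=\hat g_j(\eta),\qquad x_k=\hat x_j(\eta)=(\zeta_j,\hat w_j(\eta)),$$

with analytic functions that do not depend on $p$.

By (2.5), the increments of $V_k$ agree with those of $\eta U_j/\mu_j$ up to $O(\eta^2)$, and both sequences tend to zero. Summing from infinity gives

$$V_k=\eta U_j/\mu_j+O(\eta^2),\qquad \hat w_j=\eta\bar w_j+O(\eta^2),\qquad a_k=\eta\bar a_j+O(\eta^2).$$

For $1\le j\le2m$, let $b_j(\eta)=\hat g_j(\eta)-\nabla f^0(\hat x_j(\eta))$. Its $w$-component is $O(\eta)$. Its $z$-component is $O(\eta^2)$, by $g_k^TD_{k-1}=0$ and (3.3).

Since $G_j^T\bar w_j>0$, the equation $G_j^T\hat w_j(\xi)=G_j^Tw$ defines a smooth function $\xi(w)$ near $w=0$. Put

$$\psi_j(x)=\int_0^{\xi}b_j(s)^T\hat x_j'(s)\,ds+b_j(\xi)^T\big(x-\hat x_j(\xi)\big).$$

Then $\nabla\psi_j(\hat x_j(\eta))=b_j(\eta)$, and $\psi_j$ and its gradient vanish on $w=0$. Define $f=f^0+\sum_j\chi_j\psi_j$, where the cutoffs $\chi_j$ have small disjoint supports and equal $1$ near $(\zeta_j,0)$. For large $k$ we have $\nabla f(x_k)=g_k$.

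Parametrize the $k$-th step by $[0,1]$. In the norm of $C^2[0,1]$, the restriction of $f$ is $\eta$ times the model function of Step 2, plus $O(\eta^2)$. Its derivative at $1$ is exactly zero. So for large $k$ its derivative is negative on $[0,1)$, its second derivative is positive at $1$, and $f_k-f_{k+1}\ge\delta a_k$. Discard finitely many periods so that this holds for all $k\ge0$.

*Step 4: the initial cycle.* Let $q$ be the fitted quadratic of the initial cycle, with the free parameter $a_T=1$ and with $q(x_0)=f(x_0)$. Its restriction to the line $x_0+sD_0$ does not depend on $a_{-m},\dots,a_{-1}$, and it differs there from $f$ by $O(s^2)$.

Replace $f$ by $f+\chi((x-x_0)/r)(q-f)$. The slope along step $0$ changes by $O(r)$, and only within distance $r$ of $x_0$. For small $r$ it remains negative there, and later steps are unaffected. Finally, choose the initial steps so short that they lie where the cutoff equals $1$. □

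Corollary 2.4 now gives the impossibility result.

**Corollary 3.3** *Consider a restarted method all of whose cycles are $\infty$-terminating. If $n\ge3$ and $\delta\le1/2$, it is not globally convergent, since it fails on the function of Theorem 3.1. If it is gradient-based, $n\ge4$ and $\delta<1/4$, it fails on the function of Theorem 3.2 with first local minimizers as steps.*

Some termination must therefore be given up. On a quadratic of condition number $\kappa$, Beale's directions satisfy $\|d_k\|^2\le\kappa\|g_k\|^2$. Enforcing this bound with $\kappa=\kappa_p$ in cycle $p$, and appealing to the growth condition of [3], leads to the requirement $\sum1/\kappa_p=\infty$. The true boundary lies much further out.

**Theorem 3.4** *Let $n\ge3$, $0<\delta\le2/17$ and $\delta<\sigma<1$. There is a constant $K=K(n)$ such that the following holds whenever $K\le\kappa_1\le\kappa_2\le\dots\le\infty$. A globally convergent gradient-based restarted method whose $p$-th cycle is $\kappa_p$-terminating for every $p$ exists if and only if*

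$$\sum_{p\ge1}\kappa_p^{-1/2}=\infty. \tag{3.4}$$

**Proof** *Sufficiency.* Restart every $m$ iterations. Accept Beale's direction if

$$-g_k^Td_k\ge0.8\|g_k\|^2,\qquad \|d_k\|^2\le\kappa_p\|g_k\|^2,$$

and, when $k\ge t+2$, also $|g_k^Tg_{k-1}|\le0.2\|g_k\|^2$. Otherwise take $d_k=-g_k$. This combines Powell's tests with an angle safeguard in the spirit of Shanno [11].

On a quadratic with Hessian $A$ and exact line searches, Beale's direction is an $A$-orthogonal projection of $-g_k$. Hence $d_k^TAd_k\le g_k^TAg_k$, and all three tests are passed if the condition number is below $\kappa_p$.

Suppose that $\|g_k\|\ge c>0$ for all $k$. By Zoutendijk's condition, only finitely many directions are rejected. In every later cycle, the test at $k=t+2$ gives

$$L\|x_{t+2}-x_{t+1}\|\ge\|y_{t+1}\|\ge0.8c.$$

The tests at $k=t+1$ and (2.1) then give $f_{t+1}-f_{t+2}\ge0.64\,\delta c^2/(L\sqrt{\kappa_p})$. This contradicts (3.4), because $f$ is bounded below.

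*Necessity.* Suppose that the series converges. We construct an admissible $f$ and a regular sequence to which Corollary 2.4 applies, with $f_k-f_{k+1}=\frac2{17}a_k$. The implied constants depend only on $n$.

*Step 1: the sequence.* Let $P,P'\in{\rm span}\{e_1,e_2\}$ be unit vectors with $P^TP'=-1/2$, and put $b_j=j/(2m)$. For even $p$ use the following pattern and abscissae.

| index | $0$ | $1$ | $1<j<m$ | $m$ |
|---|---|---|---|---|
| $G_j$ | $P$ | $(P+P'/2)/c$ | $e_{j+1}$ | $P'$ |
| $\zeta_j$ | $13$ | $23$ or $15$ | $25/2-b_j$ | $-13$ |

For odd $p$, interchange $P$ and $P'$, negate $\zeta_0,\zeta_1,\zeta_m$, and visit the vectors $e_{j+1}$ in reverse order, at the abscissae $-25/2-b_j$. In both cases $\mu_j=1-c$ for $1\le j<m$, and $\mu_m=3/2-c$.

Write $\varepsilon_p=|\eta_p|$. We use two kinds of cycle:

- a *holding* cycle has $|\zeta_1|=23$, $c=5/2+O(\varepsilon_p^2)$ and $\eta_{p+1}=-\eta_p$;
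- a *growing* cycle has $|\zeta_1|=15$, $c=3+O(\varepsilon_p^2)$ and $\eta_{p+1}=-\frac23\eta_p$.

The required $c$ exists by the implicit function theorem, since $(\eta_p/\eta_{p+1})^2=\mu_m(\eta_p)^2+\eta_p^2\|S_m\|^2$.

Fix a small $\varepsilon_0$. Put $B_p=\sqrt{\kappa_{p+2}}/C$, where $C$ is a large constant, and take $K\ge(C/\varepsilon_0)^2$. Let cycle $p$ grow exactly when $3/(2\varepsilon_p)\le B_p$. Then $1/\varepsilon_p\le B_p$ for all $p$. Holding cycles have $\varepsilon_p<3/(2B_p)$, and the $\varepsilon_p$ of growing cycles form a geometric sequence. Hence $\sum\varepsilon_p<\infty$.

Put $r_p=\sqrt{\varepsilon_p}$ if one of the cycles $p-1,p,p+1$ grows, and $r_p=\varepsilon_p$ otherwise. Then $\sum r_p<\infty$ as well. Define

$$a_t=\eta_p(\zeta_1-\zeta_0+r_p),\qquad a_{t+j}=\frac{\eta_p(\zeta_{j+1}-\zeta_j)}{\mu_j(\eta_p)}\ \ (0<j<m),\qquad f_k=\frac2{17}\sum_{i\ge k}a_i.$$

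The $a_k$ are positive and of exact order $\varepsilon_p$, and $\|D_k\|=O(1/\varepsilon_p)$. With the free parameter $a_T=\varepsilon_p$, the bound (2.3) is $O(\varepsilon_p^{-2})$. It is below $\kappa_{p+2}$ if $C$ is large. Increasing $K$ takes care of the initial cycle, whose $a_k$ we choose in $[1,2]$. It remains to interpolate the data.

*Step 2: the motion of the search line.* Let $u_p=R_pe$ and $X_p(\zeta)=x_t+(\zeta-\zeta_0)u_p$. By (2.5),

$$x_{t+j}=X_p(\zeta_j)+r_pu_p-R_p\sum_{i<j}a_{t+i}S_i\qquad(1\le j\le m). \tag{3.5}$$

Thus $X_{p+1}(\zeta)-X_p(\zeta)=r_pu_p+O(\varepsilon_p)$ for $|\zeta|\le23$. In a holding cycle, $u_{p+1}=u_p+\eta_pR_pS_m+O(\varepsilon_p^2)$, which gives the sharper relation

$$X_{p+1}(\zeta)-X_p(\zeta)=r_pu_p-\varepsilon_pR_p\big[W-(-1)^p(\zeta-\zeta_m)S_m\big]+O(\varepsilon_p^2). \tag{3.6}$$

Here $W=\sum_{j\ge1}\frac23|\zeta_j-\zeta_m|\,G_j/\|G_j\|^2$, and the bracket is evaluated at $c=5/2$.

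The inner products of the bracket with $P$, $P'$ and $e_{j+1}$ are

$$34-2\zeta,\quad-13-\zeta,\quad4-\tfrac23b_j-\zeta\qquad(p\text{ even}),$$

$$\zeta-13,\quad34+2\zeta,\quad4+\tfrac23b_j+\zeta\qquad(p\text{ odd}).$$

The sum $\Lambda(\zeta)$ of the two brackets therefore has inner products $21-\zeta$, $21+\zeta$ and $8$. Call $(\zeta_j,G_j)$, $j\ge1$, a *node*, using the limiting values $c=5/2$ and $c=3$. Every node $(\zeta,G)$, of either parity and either kind of cycle, satisfies

$$G^T\Lambda(\zeta)=8. \tag{3.7}$$

For example, $(P+P'/2)^T\Lambda(\zeta)=(63-\zeta)/2$ equals $8\cdot\frac52$ at $\zeta=23$ and $8\cdot3$ at $\zeta=15$. The number $8$ is also $2/17$ of $68$, the limiting sum of $a_k/\varepsilon_p$ over two holding cycles.

*Step 3: interpolation.* Fix a node $(\zeta,G)$. For each $p$ of its parity, let $(x^p,f^p,g^p)$ be the data at that node in cycle $p$. If the cycle does not use the node, which can happen only for index $1$, take $(X_p(\zeta)+r_pu_p,\ f_{t+1},\ R_pG)$ instead. In all cases $g^p\perp u_p$ and $g^p=R_pG+O(\varepsilon_p^2)$.

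Let $\Delta$ denote the change from $p$ to $p+2$, and put $r=r_{p+1}+r_{p+2}$. Then

$$\Delta x=ru_p+O(\varepsilon_p),\qquad \Delta f=O(\varepsilon_p),\qquad\Delta g=O(\varepsilon_p).$$

If one of the cycles $p,p+1,p+2$ grows, then $\varepsilon_p=O(r^2)$. Otherwise $\varepsilon_p\le r$, and (3.5), (3.6) give

$$\Delta x=ru_p-\varepsilon_pR_p\Lambda(\zeta)+O(\varepsilon_pr),\qquad\Delta f=-8\varepsilon_p+O(\varepsilon_pr).$$

Using (3.7) and $R_p\to I$, we obtain in both cases, for large $p$,

$$e^T\Delta x\ge r/2,\qquad\|\Delta x\|+\|\Delta g\|=O(r),\qquad\Delta f-(g^p)^T\Delta x=O(r^2).$$

Sum these relations between two large indices $p$ and $p'$, and let $\bar r$ be the sum of the numbers $r$ involved. The distance between $x^p$ and $x^{p'}$ is at least $\bar r/2$. The gradients differ by $O(\bar r)$, and the first-order Taylor remainder is $O(\bar r^2)$. Hence, for some $C'$, any two of these triples satisfy

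$$\|g-\tilde g\|\le C'\|x-\tilde x\|,\qquad|\tilde f-f-g^T(\tilde x-x)|\le C'\|x-\tilde x\|^2. \tag{3.8}$$

Different nodes have different abscissae, so their sequences $x^p$ converge to different points. After enlarging $C'$, (3.8) thus holds for all iterates from some index on. Working backwards, change the finitely many earlier $a_k$ slightly, so that the earlier points are distinct and avoid the countable closure of the later ones. This preserves the bounds on the condition numbers. Now (3.8) holds, with some constant, for all iterates, and by continuity on their closure.

Whitney's theorem [12, Chapter VI, Theorem 4] states that data on a compact set satisfying (3.8) are the values and gradients of a function on $R^n$ with Lipschitz continuous gradient. After the cutoff, this function is admissible. The steps satisfy (2.1) because $\delta\le2/17$, and $\inf\|g_k\|>0$. Corollary 2.4 completes the proof. □

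## 4. Some discussions

In Theorem 3.1 the tests (1.3) and (1.4) are passed within every cycle, whatever positive tolerances are used. Strengthening the response to a failed test, even to a steepest descent step, therefore cannot help. The example also meets every hypothesis of Theorem 3.4 of [3] except $\|\gamma_kd_t\|\le\sigma_1\|g_k\|$, if the sign condition there is read as its proof uses it, with $d_{k-1}$. Indeed $\beta_k=\|g_k\|^2/\|g_{k-1}\|^2$, $\gamma_k\le0$ and $g_k^Td_t=0$. So that bound cannot be deleted.

The cycle length $n-1$ in Definition 2.1 is the one in Powell's algorithm, and it cannot be increased. With length $n$, which [3] permits, one may take Beale's directions, safeguarded for descent, and then $d_{t+n}=-g_{t+n}$. This method terminates and converges, but it abandons Beale's restart direction. The restriction to the current record also matters, since a method that remembers earlier cycles can make the same switch. On the other hand, the negative results use only $d_k\in-g_k+{\rm span}\{d_t,\dots,d_{k-1}\}$, so they extend to recurrences with more terms. Safeguards that alter Beale's coefficients on quadratics, such as truncations in the style of Gilbert and Nocedal [6], are not excluded.

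Theorem 3.2 has no analogue for $n=2$. The directions are then parallel to those of the DFP method, for which Powell [10] proved convergence with first local minimizers on $C^2$ functions with bounded level sets. We have not settled the case $n=3$. Nor do we know whether (3.4) remains necessary for methods that use function values, or for line searches restricted to first local minimizers.
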